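\documentclass[onecolumn,romanappendices,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gen}{\overline{gen}}
\allowdisplaybreaks

\begin{document}
\title{Partitioned CMI Bounds for Exact Convex Empirical Risk Minimization on Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional mutual information (CMI) bounds that split the supersample into $k$ blocks can be informative for deterministic algorithms. For empirical risk minimization (ERM), they have been evaluated mainly in closed-form examples. We bound them for exact convex ERM with $d$ parameters and $n\ge 6d$ samples, without adding noise or quantizing the output.

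First, consider unregularized linear regression with any coercive convex loss and any feature distribution. If the responses have a Gaussian component, the single-sample CMI is $O(d(1+\log\kappa)/n)$, where $\kappa\ge1$ bounds the in-sample error in units of the parametric rate for that component. Second, consider twice continuously differentiable convex losses with any convex regularizer. If the gradient noise is sub-Gaussian and has a bounded density on a fixed fraction of the sample, two blocks already give a bound of order $\sqrt{d/n}$, with logarithmic dependence on the noise scales. This extends to support vector machines and logistic regression without intercept, for large enough samples of non-separable data with sub-Gaussian features of bounded density. Both results rest on one fact: after $d$ training samples are set aside, the minimizer carries little information about a random half of the sample.

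In dimension one we prove two converses. The term $\log\kappa$ is necessary. There is also a convex estimator of a Gaussian mean, arbitrarily close to the sample mean, whose best $k$-block bound is $\Theta(k^{-1/2})$ for every admissible $k$.
\end{abstract}

\section{Introduction}
A learned hypothesis cannot overfit if it says little about which samples were used to train it. Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} turned this principle into bounds on the generalization error in terms of mutual information. Such hypothesis-based bounds hold for all bounded losses at once. They therefore also cover any later use of the hypothesis, including a test of whether a given record was in the training set.

Deterministic algorithms are the hard case, since a single real number can encode the whole sample. The remedies that have been proposed are to examine one sample at a time \cite{bu}, to condition on a supersample \cite{steinke,haghifam22,rammal}, and to do both \cite{zhou}. Lu, Frey, Kuijper and Zhu \cite{lu} placed these in one family, indexed by the number $m$ of held-out samples and the number $k$ of blocks. For the sample mean of Bernoulli data, they found that the bound with $k=n$ vanishes at rate $n^{-1/2}$ while the leave-one-out bound does not vanish.

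Their example raises two questions. Does partitioning give the parametric rate for exact ERM beyond sample means? If so, how many blocks are needed? We answer both for two broad classes of convex problems with smooth data. Throughout, $d$ is the number of parameters and $n\ge6d$.

\begin{itemize}
\item We introduce a decoupling property (Definition~\ref{def:dec}) and show that it controls the partitioned CMI (Theorem~\ref{thm:cmi}).
\item We prove this property for unregularized linear regression with any coercive convex loss and any feature distribution, when the responses have a Gaussian component (Theorem~\ref{thm:reg}). The bound with $m=k=n$ is then at most $2\sqrt{d(4+\log\kappa)/n}$, where $\kappa$ measures the statistical inefficiency of the estimator. If the responses only have a bounded conditional density, $\log(en/d)$ is added to $\log\kappa$.
\item We prove a stronger form for regularized convex ERM with sub-Gaussian gradient noise that has a bounded density on a fixed fraction of the sample (Theorem~\ref{thm:grad}). Every $k\ge2$ then gives the parametric rate. No bound on the curvature is used. Hinge and logistic losses on non-separable data are covered under the feature conditions of Corollary~\ref{cor:class}.
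\item For $d=1$ we show that in the regression setting the rate $n^{-1/2}$ can require $k=\Omega(n)$, whatever $m$ is (Theorem~\ref{thm:k}), and that $\log\kappa$ cannot be removed (Theorem~\ref{thm:kappa}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:review} reviews earlier results. Section~\ref{sec:frame} develops the decoupling framework, which Section~\ref{sec:erm} applies to ERM. Section~\ref{sec:conv} gives the converses and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $(n)_h=n(n-1)\cdots(n-h+1)$. For a tuple or set of indices $J$, $Z_J$ is the corresponding tuple of samples. The law of $X$ is $P_X$. For measures, $P\ge Q$ means that $P-Q$ is nonnegative. KL divergence and total variation distance are denoted by $\KL$ and $D_{\mathrm{TV}}$. Logarithms are natural and $|\cdot|$ is the Euclidean norm. A random vector $X$ is \emph{$v$-sub-Gaussian} if $\EE e^{\ip{u}{X}}\le e^{v|u|^2/2}$ for all $u$.

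\subsection{Problem Formulation}
The training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from a distribution $\mu$ on a Polish space $\Zcal$. The hypothesis $W\in\RR^d$ is a measurable, permutation-invariant function of $S$. We assume $n\ge6d$ and put $h=\lfloor n/2\rfloor$, so that $h\ge n/3$.

The hypothesis is trained with a convex loss. It is evaluated with an arbitrary measurable loss $\ell:\RR^d\times\Zcal\to[0,1]$, which need not be related to the training loss. With $Z'\sim\mu$ independent of $S$, the expected generalization error is
\[
\gen=\EE\,\ell(W,Z')-\frac1n\sum_{i=1}^n\EE\,\ell(W,Z_i).
\]
Its supremum over $\ell$ is $D_{\mathrm{TV}}(P_{W,Z_1}\|P_W\otimes\mu)$. This is also the advantage of the best membership test that knows $\mu$ and sees $W$ and one candidate record.

\section{Review of Related Results}\label{sec:review}
\subsection{The Partitioned CMI Bound}
\begin{definition}[Partitioned Supersample \cite{lu}]
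Let $k$ divide $n$ and $m$. Draw $n+m$ i.i.d.\ samples from $\mu$ and arrange them in $k$ blocks of equal size. Independently in each block, choose a uniformly random set of $n/k$ positions, and train on the $n$ chosen samples. Let $\hat Z$ be the first block and $U$ its set of chosen positions. Define
\[
I_{m,k}=I(W;U\mid\hat Z),\qquad H_{m,k}=H(U)=\log\binom{(n+m)/k}{n/k}.
\]
\end{definition}
By symmetry, all blocks have the same CMI. We will use
\begin{equation}\label{eq:H}
\frac{\min(n,m)}{k}\log2\le H_{m,k}\le\frac{n+m}{k}\log 2 .
\end{equation}

\begin{theorem}[Partitioned CMI Bound {\cite[Theorem~7]{lu}}]
For every loss $\ell$ with values in $[0,1]$,
\begin{equation}\label{eq:beta}
\gen\le\beta_{m,k}:=\sqrt{\frac{C^k_{n,m}\,k(n+m)}{2nm}\,I_{m,k}} .
\end{equation}
Here $C^k_{n,m}=\frac{n+m}{\max(n,m)}$ if $\min(n,m)=k$, and $C^k_{n,m}=\frac{n+m}{n+m-k}\cdot\frac{nm}{nm-k\min(n,m)}$ otherwise.
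\end{theorem}
One always has $1\le C^k_{n,m}\le8/3$. The choice $m=k=n$ gives the single-sample bound of \cite{zhou}, and $m=k=1$ gives the leave-one-out bound of \cite{haghifam22,rammal}.

\subsection{Existing Evaluations for ERM}
With a single block, the bound fails even in the simplest case.

\begin{example}[Gaussian Mean]\label{eg:gauss}
Let $\mu=\Ncal(0,1)$ and let $W$ be the sample mean. Almost surely, distinct subsets of the supersample have distinct sums. Hence $I_{m,1}=H_{m,1}$, and \eqref{eq:H} gives $\beta_{m,1}\ge\sqrt{(\log2)/2}$ for every $m$.
\end{example}

For $k>1$, the samples in the other blocks act as noise. To our knowledge, this effect has been quantified for exact ERM only when the law of the output is explicit, as for sample means and Gaussian least squares, or numerically \cite{bu,zhou,wu,lu}. Uniform convergence bounds the error for a specific loss, and quantization or added noise bounds the information of a modified algorithm. Neither bounds $I_{m,k}$ for the exact minimizer.

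The closest general result is that stable compression schemes of size $d$, such as the hard-margin support vector machine, have CMI $O(d)$ on realizable data \cite{haghifam21}. There the output depends on few samples, whereas the minimizer of a sum typically depends on all of them. In the other direction, accurate learners for some convex problems must have large CMI when the dimension is large compared with $n$ \cite{attias}; see also \cite{yueksel}.

\subsection{Related Techniques}
Using the other records as noise is the idea behind noiseless privacy \cite{bhaskar}. For released means, membership tests attain an advantage of order $\sqrt{d/n}$ \cite{sankararaman}. Our exceptional set of $d$ samples plays the role of the support constraints of a convex program \cite{calafiore}, and it is drawn by volume sampling \cite{derezinski}. The change of variables for the density of a minimizer is classical \cite{skovgaard} and also underlies objective perturbation \cite{chaudhuri}. We use such a perturbation only inside a proof, with bounds that do not depend on its size. That an ERM can hide its sample in low-order digits was noted in \cite{steinke}. Theorem~\ref{thm:k} realizes this with a convex loss.

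\section{A Decoupling Framework for CMI-Based Bounds}\label{sec:frame}
\subsection{Decoupled Hypotheses}
Exact minimizers can reveal some samples completely. For instance, the median of an odd number of points is one of them. The following definition allows $d$ such samples.

\begin{definition}[Decoupling]\label{def:dec}
Let $\Lambda\ge0$ and $0\le\eta<1$. A possibly randomized hypothesis $W$ is \emph{$(\Lambda,\eta)$-decoupled} if there is a random set $B\subset[n]$ of size $d$, jointly distributed with $(S,W)$, with the following property. Given $(S,W,B)$, let $J$ be a uniformly random $h$-tuple of distinct indices outside $B$, and put $\Xi=W$. Then some probability measure $P'$ satisfies
\begin{equation}\label{eq:dec}
P_{\Xi,Z_J}\ge(1-\eta)P',\qquad \KL\big(P'\,\|\,P'_{\Xi}\otimes\mu^{\otimes h}\big)\le\Lambda .
\end{equation}
If this holds with $\Xi=(W,Z_B)$, then $W$ is \emph{strongly $(\Lambda,\eta)$-decoupled}.
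\end{definition}

Strong decoupling implies decoupling. To verify \eqref{eq:dec}, it suffices to bound $\KL(P'\|Q\otimes\mu^{\otimes h})$ for some $Q$, because $Q=P'_\Xi$ minimizes this divergence.

\begin{theorem}[CMI of Decoupled Hypotheses]\label{thm:cmi}
If $W$ is $(\Lambda,\eta)$-decoupled, then for all admissible $(m,k)$,
\begin{equation}\label{eq:weak}
I_{m,k}\le\frac{3\Lambda}{k}+\Big(\frac dk+\eta\Big)H_{m,k}.
\end{equation}
If $W$ is strongly $(\Lambda,\eta)$-decoupled, then for all admissible $(m,k)$ with $k\ge2$,
\begin{equation}\label{eq:strong}
I_{m,k}\le\frac{3\Lambda}{k}+\frac dk\log\frac{e(n+m)}{n}+\eta H_{m,k}.
\end{equation}
In both cases,
\begin{equation}\label{eq:tv}
D_{\mathrm{TV}}(P_{W,Z_1}\|P_W\otimes\mu)\le\sqrt{\frac{3\Lambda}{2n}}+\frac dn+\eta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:frame}. The two CMI bounds differ in the cost of an exceptional sample. In \eqref{eq:weak} it may reveal the membership of its whole block. In \eqref{eq:strong} it reveals only its own.

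\subsection{Consequences}
Setting $m=n$ and using \eqref{eq:H} and \eqref{eq:beta} gives the following.

\begin{corollary}[Bounds for $m=n$]\label{cor:beta}
Let $k$ divide $n$. If $W$ is $(\Lambda,\eta)$-decoupled, then $\beta_{n,k}^2\le 8\Lambda/n+4d/k+4\eta$. If $W$ is strongly $(\Lambda,\eta)$-decoupled and $k\ge2$, then $\beta_{n,k}^2\le(8\Lambda+5d)/n+4\eta$.
\end{corollary}

Decoupling is preserved under limits, so it can be proved for smoothed problems first.

\begin{lemma}[Closure]\label{lem:limit}
Let $W_t$ be $(\Lambda_t,\eta_t)$-decoupled hypotheses computed from the same sample. Suppose that $W_t\to W$ in probability, $\Lambda_t\to\Lambda$ and $\eta_t\to\eta<1$. Then $W$ is $(\Lambda,\eta)$-decoupled. The same holds for strong decoupling.
\end{lemma}

\section{Bounds for Exact Convex ERM}\label{sec:erm}
\subsection{Regression with an Arbitrary Convex Loss}
Let $Z=(X,Y)\in\RR^d\times\RR$. Let $\rho:\RR\to\RR$ be convex and coercive, meaning that $\rho(t)\to\infty$ as $|t|\to\infty$. The hypothesis is
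\begin{equation}\label{eq:reg}
W\in\arg\min_{\theta\in\RR^d}\sum_{i=1}^n\rho\big(Y_i-\ip{\theta}{X_i}\big).
\end{equation}
Ties are broken first by the least sum of squared residuals and then by the least norm. This includes least squares, quantile, Huber and $\ell_p$ regression for $p\ge1$.

\begin{assumption}\label{ass:reg}
There is a latent variable $V$, of which $X$ and a scale $\sigma>0$ are functions, such that one of the following holds.
\begin{enumerate}[(i)]
\item Given $V$, the response $Y$ is Gaussian with variance $\sigma^2$ and an arbitrary mean.
\item Given $V$, the response $Y$ has a density bounded by $(2\pi\sigma^2)^{-1/2}$.
\end{enumerate}
\end{assumption}
Case (i) holds if $Y=Y^\circ+\sigma N$, where $N$ is standard Gaussian and independent of an arbitrary triple $(X,Y^\circ,\sigma)$. No linear model is assumed. The features may be discrete, heavy-tailed or linearly dependent.

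\begin{theorem}[Convex Regression]\label{thm:reg}
Let $W$ be given by \eqref{eq:reg} and let Assumption~\ref{ass:reg} hold. Suppose that for some $\theta^\circ\in\RR^d$ and $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\EE\sum_{i=1}^n\frac{\ip{W-\theta^\circ}{X_i}^2}{\sigma_i^2}\le\kappa d .
\end{equation}
Then $W$ is $(\Lambda,0)$-decoupled, where
\[
\Lambda=\frac d2(3+\log\kappa)\ \text{ in case (i)},\qquad
\Lambda=\frac d2\Big(3+\log\kappa+\log\frac{en}{d}\Big)\ \text{ in case (ii)}.
\]
In particular, in case (i) we have $I_{n,n}=O(d(1+\log\kappa)/n)$ and, for every $k$ dividing $n$,
\begin{equation}\label{eq:regbeta}
\beta_{n,k}\le2\sqrt{\frac{d(3+\log\kappa)}{n}+\frac dk}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:erm}. Least squares in a well-specified Gaussian model with constant variance has $\kappa=1$. Thus $\kappa$ measures inefficiency, and the loss enters the bound only through $\log\kappa$.

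The idea is to shift the responses of half of the sample along a regression direction. Convexity makes the resulting motion of $W$ injective. Its Jacobian is exactly the probability that a volume-sampled set lies in the shifted half. On that event, the conditional density of $W$ has a bound in which $\rho$ does not appear.

\begin{corollary}[Explicit Values of $\kappa$]\label{cor:kappa}
Let Assumption~\ref{ass:reg} hold with constant $\sigma$.
\begin{enumerate}[(a)]
\item Suppose that $\rho''\ge\alpha>0$. Suppose also that, given $X$, the score $\rho'(Y-\ip{\theta^\circ}{X})$ has mean zero and variance at most $s^2$. Then \eqref{eq:kappa} holds with $\kappa=\max(1,s^2/(\alpha\sigma)^2)$.
\item For every even, convex and coercive $\rho$, \eqref{eq:kappa} holds with $\kappa=\max(1,4n^4\EE Y^2/\sigma^2)$. Hence $I_{n,n}=O\big(\frac dn\log(n+n\EE Y^2/\sigma^2)\big)$, uniformly over such losses and over all feature distributions.
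\end{enumerate}
\end{corollary}

\subsection{Regularized Convex ERM with Smooth Gradient Noise}
Let $f$ be measurable, with $f(\cdot,z)$ convex and twice continuously differentiable on $\RR^d$. Let $R:\RR^d\to\RR\cup\{+\infty\}$ be closed, proper and convex, so that constraints and nonsmooth penalties are allowed. The training objective is
\begin{equation}\label{eq:obj}
\Phi(\theta)=R(\theta)+\sum_{i=1}^nf(\theta,Z_i).
\end{equation}

\begin{assumption}\label{ass:grad}
There are constants $s,\sigma,\gamma>0$ and $\eta_0\ge0$, and a jointly measurable family of sets $\Ccal_\theta\subset\Zcal$ of positive probability, such that the following hold.
\begin{enumerate}[(a)]
\item For every $\theta\in\RR^d$, the vector $\nabla f(\theta,Z)-\EE\nabla f(\theta,Z)$ is $s^2$-sub-Gaussian.
\item For every $\theta\in\RR^d$, the law of $\nabla f(\theta,Z)$ given $Z\in\Ccal_\theta$ has a density bounded by $(2\pi\sigma^2)^{-d/2}$.
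\item There is an event $\Omega$, determined by $S$ and of probability at least $1-\eta_0$, on which every $\Ccal_\theta$ contains at least $\gamma n$ training samples and $W$ is the least-norm minimizer of $\Phi$.
\end{enumerate}
\end{assumption}
If the gradient itself has a bounded density, one can take $\Ccal_\theta=\Zcal$ and $\gamma=1$.

\begin{theorem}[Two Blocks Suffice]\label{thm:grad}
Let Assumption~\ref{ass:grad} hold with $\gamma n\ge2d$ and $\eta:=\eta_0+2e^{-\gamma n/144}\le1/2$. Then $W$ is strongly $(\Lambda,\eta)$-decoupled with
\[
\Lambda=\frac{4d}{3}\log\frac{256\,s}{\sigma\sqrt\gamma}.
\]
In particular, $\beta_{n,k}^2\le(8\Lambda+5d)/n+4\eta$ for every $k\ge2$ dividing $n$.
\end{theorem}

The proof is in Appendix~\ref{app:erm}. Neither the Hessians nor the regularizer enter the bound. Example~\ref{eg:gauss} satisfies Assumption~\ref{ass:grad}, so the condition $k\ge2$ is necessary.

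For linear classification, the misclassified samples provide the sets $\Ccal_\theta$.

\begin{corollary}[Margin Losses]\label{cor:class}
Let $Z=(X,Y)\in\RR^d\times\{-1,1\}$ and $f(\theta,Z)=\varphi(Y\ip{\theta}{X})$. Here $\varphi\ge0$ is convex and $1$-Lipschitz, with slope at most $-c<0$ on $(-\infty,0)$, and it need not be differentiable. Let $R\ge0$ be closed, proper and convex. Let $W$ be the least-norm minimizer of \eqref{eq:obj}, or $0$ if there is no minimizer. Assume that
\begin{enumerate}[(a)]
\item $X$ has a density bounded by $(2\pi\sigma_0^2)^{-d/2}$;
\item $\EE\exp(\ip{u}{X}^2/s_0^2)\le2$ for all unit vectors $u$;
\item $\PP[Y\ip{\theta}{X}\le0]\ge\gamma_0>0$ for all $\theta$.
\end{enumerate}
There is a universal constant $C$ such that, if $\gamma_0n\ge Cd\log(en/d)$, then for every $k\ge2$ dividing $n$,
\[
\beta_{n,k}\le C\sqrt{\frac dn\log\frac{Cs_0}{c\,\gamma_0\sigma_0}} .
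\]
\end{corollary}

The hinge loss has $c=1$ and the logistic loss has $c=1/2$. Condition (a) excludes an intercept, and condition (c) excludes separable distributions. Under these conditions, the same expression bounds the advantage of every membership test that sees one candidate record and the exact, unperturbed parameters.

\section{Converse Results}\label{sec:conv}
Both converses concern location estimation, that is, \eqref{eq:reg} with $d=1$ and $X\equiv1$. They are proved in Appendix~\ref{app:conv}. The first shows that the dependence on $k$ in \eqref{eq:regbeta} is sharp.

\begin{theorem}[The Number of Blocks]\label{thm:k}
Let $Y\sim\Ncal(0,1)$. For every $n\ge6$ and $\varepsilon>0$ there is a convex, coercive, continuously differentiable $\rho$ with the following properties. The estimator $W$ is always within $\varepsilon$ of the sample mean, and for every $k$ dividing $n$,
\[
\frac{0.4}{\sqrt k}\le\inf_{m}\beta_{m,k}\le\frac{5}{\sqrt k},
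\]
where $m$ ranges over the positive multiples of $k$.
\end{theorem}

Lu et al.\ \cite{lu} raise the problem of optimizing their bound over $(m,k)$. For this estimator, no choice of $m$ makes up for having $o(n)$ blocks, and $(m,k)=(n,n)$ is optimal up to a constant. Under the hypotheses of Theorem~\ref{thm:grad}, in contrast, two blocks already give the parametric rate.

\begin{theorem}[The Inefficiency Term]\label{thm:kappa}
For every $n\ge6$ and every integer $1\le L\le n$ there is a distribution that satisfies Assumption~\ref{ass:reg}(i), for which the sample mean satisfies \eqref{eq:kappa} with $\kappa=100^{L+1}$ and
\[
I_{n,n}\ge\frac{L}{100\,n}\ge\frac{\log\kappa}{1000\,n}.
\]
\end{theorem}

The choice $L=n$ shows that without a quantitative smoothness condition, even the single-sample CMI of the sample mean can be of constant order.

\section{Conclusions}\label{sec:concl}
Under the smoothness conditions of Section~\ref{sec:erm}, hypothesis-based CMI bounds give the parametric rate for exact convex ERM, up to the logarithm of an inefficiency or of a ratio of noise scales. The number of blocks needed depends on where the smoothness lies. Smooth gradient noise needs two blocks, while smooth responses alone can need $\Omega(n)$.

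The results do not cover approximate minimizers, nonconvex losses or $d>n/6$. The converses are proved only for $d=1$, and we do not know whether the term $d/k$ in \eqref{eq:regbeta} is sharp jointly in $d$ and $k$.

\begin{thebibliography}{99}
\bibitem{russo} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{AISTATS}, 2016.
\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{bu} Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.
\bibitem{steinke} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{haghifam22} M.~Haghifam, S.~Moran, D.~M. Roy, and G.~K. Dziugaite, ``Understanding generalization via leave-one-out conditional mutual information,'' in \emph{ISIT}, 2022.
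\bibitem{rammal} M.~R. Rammal, A.~Achille, A.~Golatkar, S.~Diggavi, and S.~Soatto, ``On leave-one-out conditional mutual information for generalization,'' in \emph{NeurIPS}, 2022.
\bibitem{zhou} R.~Zhou, C.~Tian, and T.~Liu, ``Individually conditional individual mutual information bound on generalization error,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{lu} Y.~Lu, M.~Frey, M.~Kuijper, and J.~Zhu, ``On unified and sharpened CMI bounds for generalization errors,'' arXiv:2605.21056, 2026.
\bibitem{wu} X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu, ``Fast rate information-theoretic bounds on generalization errors,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{haghifam21} M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy, ``Towards a unified information-theoretic framework for generalization,'' in \emph{NeurIPS}, 2021.
\bibitem{attias} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing,'' in \emph{ICML}, 2024.
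\bibitem{yueksel} H.~Yueksel, ``An accuracy-information tradeoff for loss-difference conditional mutual information,'' arXiv:2610.09206, 2026.
\bibitem{bhaskar} R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, and A.~Thakurta, ``Noiseless database privacy,'' in \emph{ASIACRYPT}, 2011.
\bibitem{sankararaman} S.~Sankararaman, G.~Obozinski, M.~I. Jordan, and E.~Halperin, ``Genomic privacy and limits of individual detection in a pool,'' \emph{Nature Genetics}, vol.~41, 2009.
\bibitem{calafiore} G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Math. Program.}, vol.~102, 2005.
\bibitem{derezinski} M.~Derezi\'nski and M.~K. Warmuth, ``Reverse iterative volume sampling for linear regression,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.
\bibitem{skovgaard} I.~M. Skovgaard, ``On the density of minimum contrast estimators,'' \emph{Ann. Statist.}, vol.~18, 1990.
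\bibitem{chaudhuri} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.
\bibitem{bobkov} S.~G. Bobkov and G.~P. Chistyakov, ``Bounds on the maximum of the density for sums of independent random variables,'' \emph{J. Math. Sci.}, vol.~199, 2014.
\bibitem{bbl} S.~Boucheron, O.~Bousquet, and G.~Lugosi, ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, vol.~9, 2005.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\appendices
\section{Prerequisite Lemmas}
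\begin{lemma}[Determinant Expansion]\label{lem:det}
Let $A_0,A_1,\dots,A_n$ be positive semidefinite $d\times d$ matrices. Then
\[
\det(A_0+A_1+\dots+A_n)=\sum_{B\subset[n],\,|B|=d}D_B,
\]
where each $D_B\ge0$ is a continuous function of $A_0$ and $(A_i)_{i\in B}$ only.
\end{lemma}
\begin{proof}
Write each $A_i$ as the sum of the outer products of the columns of $A_i^{1/2}$. By the Cauchy--Binet formula, the determinant is a sum of squared determinants of $d$ such columns. Each term involves at most $d$ indices from $[n]$. Share it equally among the sets $B$ that contain those indices.
\end{proof}

\begin{lemma}[Maximum Density of a Sum \cite{bobkov}]\label{lem:bc}
Let $X_1,\dots,X_q$ be independent random vectors in $\RR^d$ with densities bounded by $M$. Then their sum has a density bounded by $(e/q)^{d/2}M$.
\end{lemma}

\begin{lemma}\label{lem:subg}
If $X\in\RR^d$ is $v$-sub-Gaussian, then $\EE\exp(|X|^2/(4v))\le2^{d/2}$.
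\end{lemma}
\begin{proof}
With an independent $N\sim\Ncal(0,I_d)$, the expectation equals $\EE\exp(\ip{N}{X}/\sqrt{2v})\le\EE\exp(|N|^2/4)=2^{d/2}$.
\end{proof}

\begin{lemma}[Relative Deviations {\cite[Theorem~5.1]{bbl}}]\label{lem:vc}
Let $\mu_n$ be the empirical measure of $S$. For a class of sets $\Ccal$ of VC dimension at most $d$, and for $t>0$,
\[
\PP\big[\exists\,\Ccal:\ \mu(\Ccal)-\mu_n(\Ccal)>t\sqrt{\mu(\Ccal)}\big]\le4(2en/d)^de^{-nt^2/4}.
\]
\end{lemma}

We also use the following standard facts.
\begin{itemize}
\item A hypergeometric variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$, because Chernoff bounds apply to sampling without replacement \cite{hoeffding}.
\item If a closed proper convex function $F$ has a minimizer, then the minimizer of $F+\varepsilon|\cdot|^2$ converges to its least-norm minimizer as $\varepsilon\downarrow0$.
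\item If convex functions epi-converge to a closed convex function with a unique minimizer, then their minimizers converge to it \cite[Chapter~7]{rw}. This covers Moreau envelopes, mollification and vanishing linear perturbations.
\end{itemize}
Convergence in probability is metrizable, so an iterated limit of such approximations can be reached along a single sequence.

\section{Proofs in Section~\ref{sec:frame}}\label{app:frame}
\subsection{Proof of Theorem~\ref{thm:cmi}}
For $k=1$, \eqref{eq:weak} follows from $I_{m,1}\le H_{m,1}$. Let $k\ge2$, $a=n/k$ and $b=m/k$. Then $a\le h$ and $a/h\le3/k$.

The law $P_{\Xi,Z_J}$ is invariant under permutations of the $h$ samples. Averaging $P'$ over these permutations preserves \eqref{eq:dec}, by convexity of the divergence. We may therefore assume that $P'$ is invariant too. Let $P'_j$ be its marginal on $\Xi$ and the first $j$ samples. By the chain rule,
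\[
\KL(P'_j\|P'_\Xi\otimes\mu^{\otimes j})=\delta_1+\dots+\delta_j,
\]
where $\delta_i$ is the mean divergence from $\mu$ of the conditional law of sample $i$ given $\Xi$ and the earlier samples. Removing a conditioning variable cannot increase this mean divergence. Invariance then gives $\delta_i\le\delta_{i+1}$. Hence
\begin{equation}\label{eq:han}
\KL(P'_j\|P'_\Xi\otimes\mu^{\otimes j})\le\frac jh\Lambda\le\frac{3\Lambda}{k}\qquad(j\le a).
\end{equation}

Let $T$ be a uniformly random $a$-tuple of distinct indices in $[n]$, independent of $(S,W,B)$. Since $W$ is permutation-invariant, the triple $(W,U,\hat Z)$ can be generated as follows. Draw $U$ independently, place $Z_T$ at the positions $U$, and fill the other $b$ positions with fresh samples. As $U$ is independent of $\hat Z$, we have $I_{m,k}=I(U;W,\hat Z)$.

\emph{Proof of \eqref{eq:weak} and \eqref{eq:tv}.}
Here $\Xi=W$. Given $(S,W,B)$, the tuple $T$ avoids $B$ with a constant probability, which is at least $1-da/n=1-d/k$. On that event it is distributed as the first $a$ entries of $J$. With $p=\min(1,d/k+\eta)$, we can thus write
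\[
P_{W,Z_T}=(1-p)P'_a+pP''
\]
for some probability measure $P''$. Let $O$ indicate the mixture component. It is independent of $U$, so $I(U;W,\hat Z)\le I(U;W,\hat Z\mid O)$.

In the second component the information is at most $H_{m,k}$. In the first, \eqref{eq:han} shows that the law of $(W,\hat Z)$ given $U=u$ has divergence at most $3\Lambda/k$ from $P'_W\otimes\mu^{\otimes(a+b)}$. This reference law does not depend on $u$, so the information is at most $3\Lambda/k$. This proves \eqref{eq:weak}.

For \eqref{eq:tv}, take $k=n$. Decompose $P_W\otimes\mu$ with the same mixture weights and apply Pinsker's inequality to the first component.

\emph{Proof of \eqref{eq:strong}.}
Now $\Xi=(W,Z_B)$. Let $U_0\subset U$ be the set of positions that receive a sample indexed by $B$. The pair $(U,U_0)$ is independent of $(S,W,B)$, and $\EE|U_0|=d/k$. Given its size and $U$, the set $U_0$ is a uniform subset of $U$.

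We can therefore generate the block from $(\Xi,Z_J)$ and an independent pair $(U,U_0)$. Fill $U_0$ with randomly chosen distinct entries of $Z_B$, fill $U\setminus U_0$ with the first $a-|U_0|$ entries of $Z_J$, and fill the rest with fresh samples. We have
\[
I_{m,k}\le I(U;U_0)+I(U;\Xi,\hat Z\mid U_0).
\]
With $t=|U_0|$, the first term is
\[
\EE\log\frac{\binom{a+b}{t}}{\binom at}\le\EE[t]\log\frac{e(a+b)}{a}=\frac dk\log\frac{e(n+m)}n .
\]
For the second term, write $P_{\Xi,Z_J}=(1-\eta)P'+\eta P''$ and condition on the component as before. The component $P''$ contributes at most $\eta H_{m,k}$.

In the component $P'$, use the following reference law: $\Xi\sim P'_\Xi$, the positions $U_0$ are filled from $Z_B$ as above, and all other positions hold fresh samples. Given $U_0$, it does not depend on $U$. By \eqref{eq:han} and data processing, the divergence from it is at most $3\Lambda/k$. This proves \eqref{eq:strong}. \qed

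\subsection{Proof of Lemma~\ref{lem:limit}}
Let $B_t$ and $P'_t$ witness the decoupling of $W_t$, and let $P_t$ be the corresponding law of $(\Xi,Z_J)$. The laws of $(S,W_t,B_t)$ are tight. Along a subsequence, they converge weakly to the law of a triple $(S,W,B)$. The set $B$ and the tuple $J$ take finitely many values, so $P_t$ converges to the law $P$ of $(\Xi,Z_J)$ for this triple.

Since $(1-\eta_t)P'_t\le P_t$, the measures $P'_t$ are tight as well. Let $P'$ be a limit along a further subsequence. Testing against nonnegative bounded continuous functions gives $(1-\eta)P'\le P$. The divergence bound passes to the limit because $\KL$ is jointly lower semicontinuous under weak convergence. \qed

\section{Proofs in Section~\ref{sec:erm}}\label{app:erm}
\subsection{Proof of Theorem~\ref{thm:reg}}
Put $\Delta(\theta)=\sum_{i=1}^n\ip{\theta-\theta^\circ}{X_i}^2/\sigma_i^2$. Let $K=1$ in case (i) and $K=(en/d)^{d/2}$ in case (ii). In Steps 1--3 we assume that $\rho$ is smooth and that $\rho''$ is bounded below by a positive constant. These steps do not use \eqref{eq:kappa}.

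\emph{Step 1: the exceptional set.}
Condition on $V_1,\dots,V_n$. Let $E$ be the span of $X_1,\dots,X_n$ and $r=\dim E\le d$. Determinants and densities below are taken on $E$, with empty determinants equal to $1$. The hypothesis is the unique point of $E$ with
\begin{equation}\label{eq:foc}
\sum_{i=1}^n\rho'(Y_i-\ip{W}{X_i})X_i=0 .
\end{equation}
For $T\subset[n]$, define operators on $E$ by
\[
M_T=\sum_{i\in T}\rho''(Y_i-\ip{W}{X_i})X_iX_i^\top,\qquad \Gamma_T=\sum_{i\in T}\sigma_i^{-2}X_iX_i^\top .
\]
By the Cauchy--Binet formula, $\det M_T=\sum_{B_0\subset T,\,|B_0|=r}\det M_{B_0}$, and likewise for $\Gamma_T$.

Draw a set $B_0$ of size $r$ with probability $\det M_{B_0}/\det M_{[n]}$, and extend it uniformly at random to a set $B$ of size $d$. Fix an $h$-tuple $j$ of distinct indices and let $T$ be its complement. Then
\begin{equation}\label{eq:J}
\PP[J=j\mid S,V_{[n]}]\le\frac1{(n-d)_h}\frac{\det M_T}{\det M_{[n]}}\le\frac{e^d}{(n)_h}\frac{\det M_T}{\det M_{[n]}} .
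\end{equation}
The last step holds because $n\ge6d$ gives $(n)_h/(n-d)_h=\prod_{i=0}^{d-1}\frac{n-i}{n-h-i}\le(5/2)^d$.

\emph{Step 2: a density bound that does not involve $\rho$.}
We claim that for every Borel set $F\subset E$,
\begin{equation}\label{eq:density}
\EE\Big[\frac{\det M_T}{\det M_{[n]}}\mathbf 1\{W\in F\}\ \Big|\ V_{[n]},Y_j\Big]\le K(2\pi)^{-r/2}(\det\Gamma_T)^{1/2}\operatorname{vol}(F).
\end{equation}
If $(X_i)_{i\in T}$ does not span $E$, the left side is zero. Assume that it does.

In case (i), write $Y_i=Y_i'+\ip{u}{X_i}$ for $i\in T$, where $u=\Gamma_T^{-1}\sum_{i\in T}\sigma_i^{-2}Y_iX_i$ is the weighted least squares fit. The vector $u$ is Gaussian with covariance $\Gamma_T^{-1}$ and is independent of the residuals $Y'$. Its density is at most $(2\pi)^{-r/2}(\det\Gamma_T)^{1/2}$. Fix $Y'$ and regard $W$ as a function of $u$. Equation \eqref{eq:foc} reads
\[
\sum_{i\in T}\rho'(Y_i'+\ip{u-W}{X_i})X_i=-\sum_{i\notin T}\rho'(Y_i-\ip{W}{X_i})X_i .
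\]
The left side is the gradient of a strictly convex function on $E$, evaluated at $u-W$. The right side is determined by $W$. Thus $W$ determines $u-W$, and the map $u\mapsto W$ is injective. By the implicit function theorem it is smooth, with derivative $M_{[n]}^{-1}M_T$. Its Jacobian is the weight in \eqref{eq:density}, so a change of variables proves the claim.

In case (ii), consider each $B_0\subset T$ that indexes a basis of $E$. Define $u\in E$ by $\ip{u}{X_i}=Y_i$ for $i\in B_0$. Its density is at most $(2\pi)^{-r/2}(\det\Gamma_{B_0})^{1/2}$. Fix all other responses and apply the preceding argument with $B_0$ in place of $T$. Summing over $B_0$ proves the claim, because the Cauchy--Schwarz inequality gives
\[
\sum_{B_0\subset T,\,|B_0|=r}(\det\Gamma_{B_0})^{1/2}\le\binom nr^{1/2}(\det\Gamma_T)^{1/2}\le K(\det\Gamma_T)^{1/2}.
\]

\emph{Step 3: a reference law.}
Let $P$ be the law of $(J,V_{[n]},Y_J,W)$. Define a second law $\tilde P$ as follows. Draw $J$ uniformly among all $h$-tuples of distinct indices, independently of the data, and let $T$ be its complement. Draw $W$ from the Gaussian distribution on the span of $(X_i)_{i\in T}$ with density proportional to
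\[
\exp\Big(-\frac1{2\kappa}\sum_{i\in T}\frac{\ip{\theta-\theta^\circ}{X_i}^2}{\sigma_i^2}\Big).
\]
Under $\tilde P$, the hypothesis uses only $V_T$ and independent noise. Hence $(W,Z_J)$ has a law of the form $Q\otimes\mu^{\otimes h}$.

Under $P$, the span of $(X_i)_{i\in T}$ is almost surely $E$. In that case the normalizing factor of the Gaussian density is $(2\pi\kappa)^{-r/2}(\det\Gamma_T)^{1/2}$. Combining \eqref{eq:J} and \eqref{eq:density}, and using $\kappa\ge1$, we get
\[
\frac{dP}{d\tilde P}\le e^dK\kappa^{d/2}\exp\Big(\frac{\Delta(W)}{2\kappa}\Big).
\]
Conditioning on an event $G$ multiplies this density by at most $1/\PP(G)$. By data processing,
\begin{equation}\label{eq:klreg}
\KL\big(P_{W,Z_J\mid G}\,\|\,Q\otimes\mu^{\otimes h}\big)\le d+\log K+\frac d2\log\kappa+\frac{\EE[\Delta(W)\mid G]}{2\kappa}+\log\frac1{\PP(G)} .
\end{equation}

\emph{Step 4: general losses.}
Add $\varepsilon t^2$ to $\rho(t)$ and mollify. Let the mollification width tend to zero, and then let $\varepsilon\to0$. The vector of fitted values converges to the minimizing one with the least sum of squared residuals. Hence there are losses as in Steps 1--3 whose hypotheses $W_t$ converge to $W$ in probability.

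Choose $\xi_t\downarrow0$ so that the events $G_t=\{\Delta(W_t)\le\Delta(W)+\xi_t\}$ have probability tending to one. By \eqref{eq:kappa}, $\EE[\Delta(W_t)\mid G_t]\le\kappa d/\PP(G_t)+\xi_t$. Then \eqref{eq:klreg} shows that $W_t$ is $(\Lambda_t,1-\PP(G_t))$-decoupled, with
\[
\Lambda_t\to\frac d2(3+\log\kappa)+\log K .
\]
Lemma~\ref{lem:limit} gives the decoupling of $W$. The remaining claims follow from \eqref{eq:weak} and Corollary~\ref{cor:beta}. \qed

\subsection{Proof of Corollary~\ref{cor:kappa}}
Let $\mathbf X$ be the design matrix, $\Pi$ the orthogonal projection onto its column space, and $y$ the response vector.

(a) Let $\psi$ be the vector of scores at $\theta^\circ$. Strong convexity and \eqref{eq:foc} give $\alpha|\mathbf X(W-\theta^\circ)|^2\le\ip{\psi}{\mathbf X(W-\theta^\circ)}$. Thus $\alpha|\mathbf X(W-\theta^\circ)|\le|\Pi\psi|$, and $\EE|\Pi\psi|^2\le s^2d$.

(b) Take $\theta^\circ=0$ and normalize so that $\rho(0)=0$. Let $y_*=\max_i|y_i|$. If $\rho(y_*)=0$, then $0$ is a minimizer, and the tie-breaking rule gives $|y-\mathbf XW|\le|y|$.

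Otherwise, each residual $t$ satisfies $\rho(t)\le n\rho(y_*)\le\rho(ny_*)$. On the positive axis, $\rho$ is strictly increasing wherever it is positive, so $|t|\le ny_*$. In both cases $|\mathbf XW|\le2n^{3/2}|y|$. Therefore $\EE\Delta(W)\le4n^4\EE Y^2/\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}
In Steps 1--4, assume that $R$ is smooth and strongly convex, and let $W$ minimize $\Phi(\theta)-\ip{\zeta}{\theta}$. Here $\zeta\sim\Ncal(0,\tau^2I_d)$ is independent of $S$, and $0<\tau\le s$. Let $\phi_\tau$ be the density of $\zeta$. Put $v=ns^2$ and $e_i(\theta)=\nabla f(\theta,Z_i)-\EE\nabla f(\theta,Z)$. For a set or tuple $T$ of indices, write $e_T=\sum_{i\in T}e_i$.

\emph{Step 1: the exceptional set.}
The map $\nabla\Phi$ is a $C^1$ diffeomorphism of $\RR^d$, and $\nabla\Phi(W)=\zeta$. So, given $S$, the hypothesis has density $\phi_\tau(\nabla\Phi(\theta))\det\nabla^2\Phi(\theta)$.

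By Lemma~\ref{lem:det}, $\det\nabla^2\Phi(\theta)=\sum_BD_B(\theta,Z_B)$. Draw $B$ with probability proportional to $D_B(W,Z_B)$. Given $S$, the pair $(W,B)$ has density
\begin{equation}\label{eq:joint}
D_B(\theta,Z_B)\,\phi_\tau\big(\nu+e_{[n]\setminus B}(\theta)\big),
\end{equation}
where
\[
\nu=\nabla R(\theta)+\sum_{i\in B}\nabla f(\theta,Z_i)+(n-d)\EE\nabla f(\theta,Z).
\]
Both $D_B$ and $\nu$ depend only on $\theta$ and $Z_B$.

Order $[n]\setminus B$ uniformly at random and let $J$ consist of the first $h$ indices. At least $n/3\ge2$ indices remain. Split them by position into groups $T_1$ and $T_2$, each of size at least $n/9$.

Let $q=\gamma n/36$. Let $G_l(\theta)$ be the event that at least $q$ samples indexed by $T_l$ lie in $\Ccal_\theta$, and put $G=\Omega\cap G_1(W)\cap G_2(W)$. On $\Omega$, at least $\gamma n-d\ge\gamma n/2$ samples outside $B$ lie in $\Ccal_W$. Given $(S,W,B)$, their number in $T_l$ is hypergeometric with mean at least $2q$. Hence
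\[
\PP(G)\ge1-\eta_0-2e^{-q/4}=1-\eta\ge\tfrac12 .
\]

\emph{Step 2: integrating out $T_1$ and $T_2$.}
Fix $\theta$, the set $B$ and the ordering. Expectations in this step are over independent samples from $\mu$.

Condition on which samples of $T_l$ lie in $\Ccal_\theta$. Lemma~\ref{lem:bc} then shows that the law of $e_{T_l}$, restricted to $G_l(\theta)$, has a density bounded by
\[
M=\Big(\frac{e}{2\pi q\sigma^2}\Big)^{d/2}.
\]
Let $p_1$ be this density for $l=1$. Let $p_2\le M$ be the density for $l=2$, convolved with $\phi_\tau$. Both $e_{T_1}$ and $e_{T_2}+\zeta$ are $v$-sub-Gaussian. For any $x,y$, either $|y|\ge|x|/2$ or $|x+y|\ge|x|/2$. By Markov's inequality and Lemma~\ref{lem:subg},
\begin{align*}
\EE\big[\phi_\tau(x+e_{T_1}+e_{T_2})\mathbf 1_{G_1(\theta)\cap G_2(\theta)}\big]&=\int p_1(y)\,p_2(-x-y)\,dy\\
&\le M\,\PP\big[|e_{T_1}|\ge|x|/2\big]+M\,\PP\big[|e_{T_2}+\zeta|\ge|x|/2\big]\\
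&\le2^{1+d/2}M\exp\Big(-\frac{|x|^2}{16v}\Big).
\end{align*}
Take $x=\nu+e_J$ and use $|\nu+e_J|^2\ge|\nu|^2/2-|e_J|^2$. We conclude that the contribution of $B$ to the law of $(W,Z_B,Z_J)$, restricted to $G$, has density at most
\begin{equation}\label{eq:upper}
2^{1+d/2}M\,D_B\exp\Big(-\frac{|\nu|^2}{32v}\Big)\exp(\omega),\qquad \omega:=\frac{|e_J(\theta)|^2}{16v},
\end{equation}
with respect to $d\theta\otimes\mu^{\otimes d}\otimes\mu^{\otimes h}$. This bound does not depend on $\tau$.

\emph{Step 3: a reference law with the same Hessians.}
Let $Q$ be the law of $(W,Z_B)$ when the construction in Step~1 is run with the much larger variance $\tau^2=16v$. Integrate \eqref{eq:joint} over the samples outside $B$. We have $\EE e_{[n]\setminus B}=0$ and $\EE|e_{[n]\setminus B}|^2\le vd$. By Jensen's inequality, the contribution of $B$ to $Q$ has density at least
\begin{equation}\label{eq:lower}
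(32\pi v)^{-d/2}e^{-d/32}D_B\exp\Big(-\frac{|\nu|^2}{32v}\Big)
\end{equation}
with respect to $d\theta\otimes\mu^{\otimes d}$.

The factors involving $D_B$ and $\nu$ are the same in \eqref{eq:upper} and \eqref{eq:lower}. Let $P'$ be the law of $(W,Z_B,Z_J)$ given $G$, and let $\tilde P=Q\otimes\mu^{\otimes h}$. Summing over $B$ gives
\begin{equation}\label{eq:ratio}
\frac{dP'}{d\tilde P}\le\frac{2}{\PP(G)}\Big(\frac{32e^{17/16}v}{q\sigma^2}\Big)^{d/2}\exp(\omega)\le\Big(\frac{232\,s}{\sigma\sqrt\gamma}\Big)^d\exp(\omega).
\end{equation}

\emph{Step 4: the divergence.}
Under $\tilde P$, the samples $Z_J$ are independent of $W$. Lemma~\ref{lem:subg} gives $\EE_{\tilde P}\exp(4\omega)\le2^{d/2}$. In particular, the density in \eqref{eq:ratio} is square integrable, so $\lambda:=\KL(P'\|\tilde P)$ is finite.

The Donsker--Varadhan inequality gives $4\EE_{P'}\omega\le\lambda+\frac d2\log2$. Taking logarithms in \eqref{eq:ratio} and averaging under $P'$ yields
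\[
\lambda\le d\log\frac{232\,s}{\sigma\sqrt\gamma}+\frac\lambda4+\frac d8\log2 .
\]
Since $232\cdot2^{1/8}<256$, we have $\lambda\le\Lambda$. Thus the perturbed hypothesis is strongly $(\Lambda,\eta)$-decoupled. This remains true if it is changed outside $\Omega$, because $G\subset\Omega$.

\emph{Step 5: removing the perturbations.}
For general $R$, replace it by a mollified Moreau envelope plus $\varepsilon|\theta|^2$, and add the linear term above. Let $\tau$, the mollification width, the Moreau parameter and $\varepsilon$ tend to zero, in this order. On $\Omega$, the minimizers converge to the least-norm minimizer of $\Phi$, which is $W$. Outside $\Omega$, set the approximations equal to $W$. Lemma~\ref{lem:limit} and Corollary~\ref{cor:beta} complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:class}}
Write $z=YX$. Its density is at most $2(2\pi\sigma_0^2)^{-d/2}$. Let $\Ccal_\theta=\{\ip{\theta}{z}\le0\}$ and $\gamma=\gamma_0/2$. Let $\Omega$ be the event that every $\Ccal_\theta$ contains at least $\gamma n$ training samples and that any $d$ of the vectors $z_i$ are linearly independent.

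The sets $\Ccal_\theta$ have VC dimension at most $d$. Lemma~\ref{lem:vc} with $t=\sqrt{\gamma_0}/2$ gives $\PP(\Omega^c)\le4(2en/d)^de^{-\gamma_0n/16}$. For $C$ large enough, the condition on $n$ implies $\gamma n\ge2d$ and $\eta\le d/n$. On $\Omega$, every direction $\theta\ne0$ has a sample with $\ip{\theta}{z_i}<0$. As $\varphi,R\ge0$, the objective is then coercive and has a minimizer.

First let $\varphi$ be smooth. The gradient is $g=\varphi'(t)z$, where $t=\ip{\theta}{z}$. Since $|\ip{u}{g}|\le|\ip{u}{X}|$, the centered gradient is $s^2$-sub-Gaussian with $s$ a universal multiple of $s_0$ \cite[Sections~2.5 and~2.6]{vershynin}.

For $t\le0$ we have $\varphi'(t)\le-c$ and $(t\varphi'(t))'=\varphi'(t)+t\varphi''(t)\le-c$. On $\Ccal_\theta$, the value $\ip{\theta}{g}=t\varphi'(t)$ therefore determines $t$, and then $g$ determines $z$. So $z\mapsto g$ is injective there, with Jacobian
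\[
\big|\varphi'(t)^{d-1}\big(\varphi'(t)+t\varphi''(t)\big)\big|\ge c^d .
\]
The conditional density of $g$ is at most $2\gamma_0^{-1}c^{-d}(2\pi\sigma_0^2)^{-d/2}$. Assumption~\ref{ass:grad} thus holds with $\sigma=c\gamma_0\sigma_0/2$.

Conditions (a) and (b) place the differential entropy of $X$ between $\frac d2\log(2\pi\sigma_0^2)$ and $\frac d2\log(2\pi es_0^2)$, so $s_0\ge\sigma_0/\sqrt e$. Also $c\le1$. Hence the value of $\Lambda$ in Theorem~\ref{thm:grad} is $O\big(d\log\frac{Cs_0}{c\gamma_0\sigma_0}\big)$, and the stated bound follows.

For general $\varphi$, add $\varepsilon|\theta|^2$ to $R$ and replace $\varphi(t)$ by $\EE\varphi(t-\delta\xi)$, where $\xi$ has a smooth density supported on $[0,1]$. The hypotheses on $\varphi$ and $R$ are preserved with the same constants. Set the approximations equal to $W$ outside $\Omega$. Let $\delta\to0$ and then $\varepsilon\to0$, and apply Lemma~\ref{lem:limit}. \qed

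\section{Proofs in Section~\ref{sec:conv}}\label{app:conv}
\subsection{Proof of Theorem~\ref{thm:k}}
Let $\delta,\xi\in(0,1)$ be small, with $2\delta\le\min(\varepsilon,n^{-1/2})$. Choose numbers $c_j\in(j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that are linearly independent over $\mathbb Q$. Define $\rho'$ to equal $c_j$ on the \emph{plateau} $[(j+\xi)\delta,(j+1)\delta]$. On the \emph{ramp} $(j\delta,(j+\xi)\delta)$, let it interpolate linearly from $c_{j-1}$ to $c_j$.

Then $\rho'$ is continuous and nondecreasing, and $|\rho'(t)-t|\le2\delta$. Since $\sum_i\rho'(Y_i-W)=0$, the estimator is within $2\delta$ of the sample mean. So \eqref{eq:kappa} holds with $\theta^\circ=0$ and $\kappa=4$, and \eqref{eq:regbeta} gives $\beta_{n,k}\le5/\sqrt k$.

For the lower bound, first let $m\le n$. Let $\Omega$ be the event that every difference of two supersamples exceeds $\delta$ in absolute value and is at distance more than $\xi\delta$ from $\delta\mathbb Z$. By choosing $\delta$ and then $\xi$ small, we can make $\PP(\Omega)$ arbitrarily close to one, for all $m\le n$ at once.

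Call $y-W$ the residual of a supersample $y$. On $\Omega$, no two residuals share a plateau, and at most one residual lies on a ramp. The training residuals cannot all lie on plateaus, because a nontrivial integer combination of the $c_j$ would then vanish. So exactly one residual lies on a ramp, and it belongs to a training sample. Call this sample the pivot. By symmetry, the event that $\Omega$ holds and the pivot is in the first block has probability $\PP(\Omega)/k$.

Given that $\Omega$ holds, the pair $(W,\hat Z)$ shows whether the pivot is in the first block. If it is, the pair also determines the residual $t$ of the pivot. The number $-\rho'(t)$ is the sum of the values $c_j$ over the plateaus occupied by the other training residuals. By linear independence it determines these plateaus, and hence it determines $U$. Therefore
\[
H(U\mid W,\hat Z)\le H(\mathbf 1_\Omega)+\Big(1-\frac{\PP(\Omega)}k\Big)H_{m,k}.
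\]
We have $H_{m,k}\ge\log2$ and $k\le n$. So if $\PP(\Omega)$ is close enough to one, then $I_{m,k}\ge H_{m,k}/(2k)$ for all admissible $(m,k)$ with $m\le n$. By \eqref{eq:H} and \eqref{eq:beta}, $\beta_{m,k}^2\ge(\log2)/(4k)$.

Now let $m>n$. Given $U$, let $U'$ be a uniformly random set of $(m-n)/k$ positions of the first block outside $U$. Then
\[
I_{m,k}=I(U,U';W,\hat Z)\ge I(U;W,\hat Z\mid U')=I_{n,k}.
\]
Hence $\beta_{m,k}^2\ge\frac{k}{2n}I_{n,k}\ge(\log2)/(4k)$ in this case too. Finally, $\sqrt{(\log2)/4}>0.4$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}
Let $p=1/(10n)$ and $\sigma=1/(10\sqrt n)$. Let $Y^\circ$ equal $10^j$ with probability $p$ for each $j\in[L]$, and let it be $0$ otherwise. Put $Y=Y^\circ+\sigma N$ with an independent standard Gaussian $N$. With $\theta^\circ=\EE Y$, the left side of \eqref{eq:kappa} is
\[
\frac{\operatorname{Var}(Y)}{\sigma^2}\le1+10\sum_{j=1}^L100^j\le100^{L+1}.
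\]

Let $\lfloor y\rceil$ denote the multiple of $10$ nearest to $y$. Set $\ell(w,y)=1$ if $\lfloor y\rceil=10^j$ for some $j\in[L]$ and the decimal digit of $|\lfloor nw\rceil|$ at the place $10^j$ is zero. Set $\ell(w,y)=0$ otherwise.

Rounding almost always removes the noise. We have $\lfloor Y\rceil=Y^\circ$ except with probability $2e^{-1250n}$. We also have $\lfloor nW\rceil=\sum_iY_i^\circ$ except on an event of probability at most $2e^{-1250}$, which is independent of the $Y_i^\circ$.

Terms $Y_i^\circ$ larger than $10^j$ do not affect the digit at the place $10^j$. The sum of the other terms has mean at most $10^j/9$. By Markov's inequality, this digit of $\sum_iY_i^\circ$ is $0$ with probability at least $8/9$. Given $Y_1^\circ=10^j$, the same argument applied to the other samples shows that the digit is $1$ with probability at least $8/9$. Summing over $j$ and allowing for rounding errors, we get
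\[
p_1:=\EE\,\ell(W,Y_1)\le\frac{Lp}8,\qquad p_0:=\EE\,\ell(W,Y')\ge\frac{7Lp}8,
\]
where $Y'$ is a fresh sample.

For $m=k=n$, the first block has two entries. Evaluate $\ell(W,\cdot)$ at the first one. The result is a Bernoulli variable with mean $p_1$ or $p_0$, according to the uniform bit $U$. By data processing, $I_{n,n}$ is at least the mutual information between $U$ and this variable.

Put $x=(p_0-p_1)/(p_0+p_1)\ge3/4$. The contribution of the outcome $0$ to this mutual information is nonnegative. The contribution of the outcome $1$ is
\[
\frac{p_0+p_1}{4}\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]\ge\frac{p_0x^2}{4}\ge\frac{63\,L}{5120\,n}\ge\frac{L}{100\,n}.
\]
Finally, $\log\kappa=(L+1)\log100\le10L$. \qed

\end{document}
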